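# Predicting arbitrary experiments on gapped ground states with classical machine learning

Claude

*Autonomous unpublished manuscript*

## I. OVERVIEW

A typical many-body experiment has three stages. One sets the couplings $x\in[0,1]^n$ of a Hamiltonian $H(x)$ and cools to the ground state $\rho(x)$. A process $\mathcal E$ then acts on the system. Finally, an observable $O$ is measured. The mean outcome is

$$f(x)=\operatorname{tr}\big(O\,\mathcal E(\rho(x))\big).\tag{1}$$

Huang et al. [9] asked when a classical machine learning (ML) model, trained on past experiments, can predict a process that is too hard to simulate. Their concrete answer covers gapped lattice Hamiltonians, local observables and no middle stage. It reaches mean squared error $\epsilon$ at cost $n^{\mathcal O(1/\epsilon)}$ [9, 11]. That proof and its successors use the fact that a local observable barely feels distant couplings. After a long time evolution or a quantum computation, no such locality remains. This leaves two questions.

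i. *Information-theoretic question:* How complicated a function of the couplings can an unrestricted measurement extract from a gapped ground state?

ii. *Computational question:* Can classical ML efficiently predict Eq. (1) with no assumption on $\mathcal E$, and none on $O$ beyond $\|O\|\le1$?

For question i., we prove that a spectral gap forces *every* function of the form (1) to be close to a low-degree trigonometric polynomial. This answers question ii. affirmatively. For gapped lattice Hamiltonians in any dimension, a kernel model predicts any such experiment at cost

$$n^{\mathcal O(\log(1/\epsilon))}\,2^{\operatorname{polylog}(1/\epsilon)}.$$

The exponent of $n$ is optimal up to a constant factor, even for quantum ML with coherent access to $\mathcal E$. For constant $\epsilon$, the cost remains polynomial on arbitrary interaction graphs with bounded interaction strength per site.

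## II. INFORMATION-THEORETIC ASPECT

Let $H(x)$ be a continuously differentiable family of Hamiltonians on a finite-dimensional space. We call it *gapped* if, for a constant $\gamma\in(0,1]$, its spectrum lies in

$$[E(x)-\gamma/10,\,E(x)]\ \cup\ [E(x)+\gamma,\,\infty),$$

and the projector $P(x)$ onto the lower part has constant nonzero rank. Set $\rho(x)=P(x)/\operatorname{tr}P(x)$. This covers unique ground states as well as nearly degenerate ground spaces. We consider three classes of gapped families, all with continuously differentiable terms.

- *Few-body families* have $H=\sum_Xh_X$, where $h_X$ acts on a set $X$ of at most $q$ sites. For every $x$ and every unit vector $v\in\mathbb R^n$,
$$\max_u\sum_{X\ni u}\|h_X\|\le g,\qquad \sum_u\Big(\sum_{X\ni u}\|\partial_vh_X\|\Big)^2\le\lambda^2 .$$
No geometry is assumed.
- *Frustration-free families* have $H=\sum_aA_a^\dagger A_a$ with $A_a(x)P(x)=0$ and $\|\partial_jA_a\|\le\lambda$. Each $A_a$ depends on at most $q$ parameters, and each parameter enters at most $q$ of the $A_a$. These operators may act on any number of sites.
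- *Lattice families* have sites in a metric space whose balls of radius $r$ contain $\mathcal O((1+r)^d)$ sites. Each parameter is located at a site, with $\mathcal O(1)$ parameters per site. We have $H=\sum_uh_u$, where $h_u$ involves only sites and parameters within constant distance of $u$, and $\|h_u\|,\|\partial_jh_u\|=\mathcal O(1)$. Parameters thus act locally, as in [13].

Constants $C,c>0$ depend only on the constants in these definitions and may change from line to line. They never depend on $n$, the system size, $\mathcal E$ or $O$.

For $k\in\mathbb Z_{\ge0}^n$, let $e_k(x)=\prod_{j\in\operatorname{supp}k}\sqrt2\cos(\pi k_jx_j)$. These functions form an orthonormal basis of $L^2([0,1]^n)$. Write $\hat f(k)=\langle f,e_k\rangle$. The *weight* of a set of frequencies is the sum of $\hat f(k)^2$ over that set.

**Theorem 1.** *Let $\mathcal E$ be any completely positive trace-preserving map and $O$ any observable with $\|O\|\le1$, both independent of $x$. For every integer $s\ge1$, the function (1) has the following properties.*

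*(a) In all three classes, $\sum_k\|k\|_2^2\,\hat f(k)^2\le C$.*

*(b) For frustration-free families, the frequencies with $|\operatorname{supp}k|\ge Cs^2$ have weight at most $4^{-s}$.*

*(c) For lattice families, the frequencies with $|\operatorname{supp}k|\ge Cs^{4d+4}$ have weight at most $4^{-s}$. So do the frequencies whose support contains at least $Cs$ parameters at mutual distances at least $Cs^3$.*

For few-body families, part (a) follows from a sum rule (Appendix A). Parts (b) and (c) need a different idea, because higher derivatives of $f$ have no dimension-free pointwise bound. For a product state and $O=\rho(x_0)$, the Hessian at $x_0$ already has Frobenius norm of order $\sqrt n$.

We proceed in three steps. First, we extend $f$ to a function in which the bra and the ket carry separate parameters. Second, a polynomial identity derived from the majority function shows that it suffices to control derivatives of the ket alone (Appendix B). Third, we use the gap to bound those derivatives, with no reference to the measurement (Appendices C and D).

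The gap cannot be dropped. The ground state of $\sum_j(x_j-\frac12)Z_j$ stores the leading bit of every $x_j$, and $\mathcal E$ can compute any Boolean function of these bits.

## III. COMPUTATIONAL ASPECT

The classical learner receives $N$ independent pairs $(x_i,o_i)$. Each $x_i$ is uniform on $[0,1]^n$, and $o_i\in[-1,1]$ is one measurement outcome with conditional mean $f(x_i)$. Following [9, 14], we use a finite frequency set $\mathcal K$ and predict

$$f_C(x)=\frac1N\sum_{i=1}^N\kappa(x,x_i)\,o_i,\qquad\kappa(x,y)=\sum_{k\in\mathcal K}e_k(x)e_k(y).\tag{2}$$

The learner knows the constants of the class and, for lattice families, the locations of the parameters. It does not know $\mathcal E$, $O$, or the terms of $H$.

**Theorem 2.** *Let $n\ge2$ and $0<\epsilon\le1/2$. For a suitable $\mathcal K$, the model (2) obeys $\mathbb E_x|f_C(x)-f(x)|^2\le\epsilon$ with probability at least $0.99$. The data size, training time and prediction time are at most*

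| Gapped family | Cost |
|---|---|
| lattice | $n^{\mathcal O(\log(1/\epsilon))}\,2^{\mathcal O(\log^{4d+5}(1/\epsilon))}$ |
| frustration-free | $(n/\epsilon)^{\mathcal O(\log^2(1/\epsilon))}$ |
| few-body | $n^{\mathcal O(1/\epsilon)}$ |

*Proof.* Each empirical coefficient is unbiased and has variance at most $1/N$. Suppose that the complement of $\mathcal K$ has weight at most $\epsilon/2$. Markov's inequality then shows that $N=\lceil200|\mathcal K|/\epsilon\rceil$ suffices. The running time is polynomial in $n$ and $N$, so it remains to choose and count $\mathcal K$.

Take $s=\lceil\log_4(6/\epsilon)\rceil$ and $\Lambda^2=6C/\epsilon$. By Theorem 1(a), discarding all $k$ with $\|k\|_2>\Lambda$ costs weight at most $\epsilon/6$. Since $\|k\|_1\le\|k\|_2^2$, at most $(n+1)^{\Lambda^2}$ frequencies remain. This settles the few-body case. In the frustration-free case, Theorem 1(b) leaves at most $(n\Lambda+1)^{Cs^2}$ frequencies.

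In the lattice case, discard both sets in Theorem 1(c). Within a remaining support, choose a maximal subset with mutual distances at least $Cs^3$. It has fewer than $Cs$ members, and the balls of radius $Cs^3$ around them cover the support. There are at most $(n+1)^{Cs}$ choices of centers. Each choice covers $\operatorname{poly}(s)$ parameters and allows $(\operatorname{poly}(s)\Lambda)^{Cs^{4d+4}}=2^{\mathcal O(s^{4d+5})}$ frequencies. This also describes how to enumerate $\mathcal K$. ∎

A quantum ML model, in the sense of [9, 10], may apply $\mathcal E$ to parts of an unlimited quantum memory, adaptively and with unlimited computation. This does not improve the order of the exponent.

**Theorem 3.** *Let $l=\lfloor\log_{18}(1/(4\epsilon))\rfloor$ and suppose $1\le l\le n$. There are an observable $O$ and a family $H(x)$ in all three classes with the following property. Any quantum ML model that reaches mean squared error $\epsilon$ with probability $2/3$ for every $\mathcal E$ must use*

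$$N_Q\ \ge\ \frac1{17}\Big(\frac n{9l}\Big)^l-\frac12$$

*queries to $\mathcal E$, even if it knows $H$ and $O$.*

*Proof.* We use the mutual information method of [10]. Let $H=\sum_j(1-|\psi_j\rangle\langle\psi_j|)$, where $|\psi_j\rangle=\cos(\pi x_j/2)|0\rangle+\sin(\pi x_j/2)|1\rangle$ is a state of qubit $j$. Put $M=\binom nl$ and draw $a\in\{\pm1\}^M$ uniformly. On $\{\pm1\}^n$, define

$$p_a(\sigma)=M^{-1/2}\sum_{|S|=l}a_S\prod_{j\in S}\sigma_j .$$

The process $\mathcal E_a$ measures every $Z_j$ and writes $\operatorname{sign}p_a(\sigma)$ into one output qubit, with $\operatorname{sign}0=1$. Let $O=Z$.

Let $b_a\in\mathbb R^M$ list the degree-$l$ Boolean Fourier coefficients of $\operatorname{sign}p_a$. Then $\|b_a\|_2\le1$ and $\hat f(\mathbf 1_S)=2^{-l/2}(b_a)_S$. Bonami's inequality $\|p_a\|_4\le3^{l/2}\|p_a\|_2$ [17, Ch. 9] and Hölder's inequality give

$$M^{-1/2}\langle b_a,a\rangle=\|p_a\|_1\ge\|p_a\|_2^3/\|p_a\|_4^2\ge3^{-l}.$$

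Take the corresponding coefficients of the learned function, multiply by $2^{l/2}$, and project onto the unit ball to obtain $u$. On success, $\|u-b_a\|_2\le2^{l/2}\sqrt\epsilon\le3^{-l}/2$, so $\langle u,a\rangle\ge3^{-l}\sqrt M/2$. If $u$ and $a$ were independent, Hoeffding's inequality would bound the probability of this event by $e^{-9^{-l}M/8}$. Data processing for relative entropy therefore gives $I(a:u)\ge9^{-l}M/12-\ln2$.

Each query replaces part of the memory by one qubit. It thus raises the memory's mutual information with $a$ by at most $2\ln2$. The claim follows from $M\ge(n/l)^l$ and $24\ln2<17$. ∎

It is useful to compare these results with two lines of earlier work. The first improves [11] for sums of few-body observables, reaching logarithmic or constant dependence on system size [13, 18, 20] and allowing sufficiently fast power-law decay [19]. Related bounds cover low-degree polynomials in few-body expectation values, and certain exponentials of them [5]. Those sample bounds are smaller than ours where they apply. Theorem 3 shows that they cannot extend to arbitrary experiments.

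The second line is closest to ours, because it allows an arbitrary process. Huang, Chen and Preskill [8] obtain cost $n^{\mathcal O(\log(1/\epsilon))}$ when the input distribution is invariant under single-qubit Clifford gates. Chen et al. [4] obtain it for nonclassical product distributions over product states. Ground states of interacting families generally satisfy neither condition. Theorem 2 shows that the same exponent of $n$ holds for every gapped lattice family.

## IV. CONCRETE EXAMPLES

*a. Dynamics and quantum computation:* The map $\mathcal E$ can be evolution under any fixed Hamiltonian or Lindbladian, for any length of time. It can also be any quantum algorithm that receives $\rho(x)$ as its only $x$-dependent input. For lattice and frustration-free families, classical ML predicts the acceptance probability to inverse-polynomial error in quasi-polynomial time. For comparison, the learning separation for ground states in [15] uses an inverse-polynomial gap.

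*b. Outputs of shallow circuits:* Chen et al. [4] list outputs of small circuits among the input ensembles for which predicting arbitrary processes is open. Let $U(x)$ be a constant-depth circuit of two-qubit gates, each with its own $\mathcal O(1)$ rotation angles. The operators $A_a=U(x)|1\rangle\langle1|_aU(x)^\dagger$ define a frustration-free family with gap $1$ and ground state $U(x)|0\cdots0\rangle$. Theorem 2 thus gives a positive answer for independent uniform angles supplied to the learner, with any connectivity.

*c. Global and nonlinear properties:* We may take $O$ to be a string operator, a Wilson loop, or a spectral projector of the total magnetization. A constant number of copies of a unique ground state forms a family of the same class. Measuring a swap operator then gives the purity of a region of any size.

*d. Long-range interactions:* Let $h_X=h_X^0+x_XJ_X$, with $\sum_{X\ni u}(\|h^0_X\|+\|J_X\|)\le g$. Cauchy–Schwarz verifies the few-body condition with $\lambda^2=qg^2$. Gapped families with summable power laws, expander interactions or normalized all-to-all couplings are therefore included.

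## V. CONCLUSION

A gapped ground state reveals essentially only low-degree functions of its couplings, however it is processed and measured. For lattice systems, this determines the exponent of $n$ in the cost of predicting arbitrary experiments, up to a constant factor.

Our guarantees are averages over uniformly random couplings, and they assume a gap throughout the parameter cube. For frustrated Hamiltonians without geometry, we do not know whether the exponent $\mathcal O(1/\epsilon)$ can be lowered.

## APPENDIX A: FEW-BODY FAMILIES

In all appendices we replace $O$ by $\mathcal E^\dagger(O)$. Thus $f=\operatorname{tr}(O\rho)$ with $\|O\|\le1$. We write $Q=1-P$ and, for operators, $\|X\|_2^2=\operatorname{tr}(X^\dagger X)/\operatorname{tr}P$.

Integration by parts and Bessel's inequality give $\pi^2\sum_k\|k\|_2^2\hat f(k)^2\le\mathbb E\|\nabla f\|_2^2$. Theorem 1(a) therefore follows from a gradient bound, as in [9]. We obtain one from the standard double-commutator sum rule. See [3, 12] for related bounds on fidelity susceptibility and fluctuations.

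Fix a unit vector $v$ and let $V=\partial_vH=\sum_XV_X$. Let $a$ and $b$ label eigenvectors of $H$ in the ranges of $P$ and $Q$, respectively. First-order perturbation theory gives

$$|\partial_vf|^2\le4\|Q(\partial_vP)P\|_2^2=\frac4{\operatorname{tr}P}\sum_{a,b}\frac{|V_{ba}|^2}{(E_b-E_a)^2}\le\frac2{\gamma^3}\operatorname{tr}\big(\rho[V,[H,V]]\big).$$

The last step uses $\operatorname{tr}(P[V,[H,V]])=2\sum_{a,b}(E_b-E_a)|V_{ba}|^2$, in which transitions within the range of $P$ cancel.

Put $w_u=\sum_{X\ni u}\|V_X\|$. The term $[V_Z,[h_X,V_Y]]$ vanishes unless $Y$ meets $X$ and $Z$ meets $X$ or $Y$. The two possibilities for $Z$ give

$$\|[V,[H,V]]\|\le4\sum_X\|h_X\|\Big(\sum_{u\in X}w_u\Big)^2+4qg\sum_Y\|V_Y\|\sum_{u\in Y}w_u\le8qg\lambda^2 .$$

Hence $\|\nabla f\|_2^2\le16qg\lambda^2/\gamma^3$. ∎

## APPENDIX B: FROM ONE-SIDED DERIVATIVES TO FOURIER DECAY

Let $P$ be an orthogonal projector and $P'$ any projector with $\|P'-P\|<1$. Define

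$$\Pi(P',P)=P'P\,(PP'P)^{-1},$$

where the inverse is taken on the range of $P$ and extended by zero. This is Bloch's wave operator [2]: the projector with the range of $P'$ and the kernel of $P$. In particular, $P\,\Pi(P',P)=P$. If $P'$ is also orthogonal, comparing ranges and kernels shows that $\Pi(P',P)^\dagger=\Pi(P,P')$.

For $y$ near $x$, set

$$F(y,x)=\operatorname{tr}\big[O\,\Pi(P(y),P(x))\big]/\operatorname{tr}P .$$

Then $F(x,x)=f(x)$ and $F(x,y)=\overline{F(y,x)}$. For a unique ground state, $F(y,x)=\langle\psi(x)|O|\psi(y)\rangle/\langle\psi(x)|\psi(y)\rangle$.

Call a set $T$ of parameters *admissible* if no term ($A_a$ or $h_u$) depends on two of its members. Each parameter shares a term with only $\mathcal O(1)$ others. By greedy selection, every set of parameters has an admissible subset containing a constant fraction of its members.

With the other coordinates fixed, $H$ is a sum of one-variable functions of the coordinates in an admissible set $T$. Also, $F$ is locally a smooth function of the matrices $H(y)$ and $H(x)$. Derivatives of $F$ that use each $j\in T$ at most once therefore exist, commute and are continuous. Define

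$$\Omega_T(x)=\Big(\prod_{j\in T}\partial_{y_j}\Big)\Pi(P(y),P(x))\Big|_{y=x}.$$

**Lemma 1.** *Let $\mathcal T$ be a collection of admissible sets that is closed under taking subsets, and let $M\ge1$. Suppose that for all $x$, all $1\le l<2s$ and all complex coefficients $\beta_T$,*

$$\Big\|\sum_{T\in\mathcal T,\,|T|=l}\beta_T\,\Omega_T(x)\Big\|_2^2\le M^l\sum_T|\beta_T|^2.\tag{3}$$

*Then the frequencies whose support contains a member of $\mathcal T$ of size $L=\lceil100Ms\rceil$ have weight at most $4^{-s}$.*

*Proof.* Let $G_T=2\operatorname{Re}\operatorname{tr}(O\Omega_T)/\operatorname{tr}P$. We have $\Omega_T=\Omega_TP$ and $\|OP\|_2\le1$. Duality turns (3) into

$$\sum_{T\in\mathcal T,\,|T|=l}G_T(x)^2\le4M^l.\tag{4}$$

Consider the majority polynomial

$$\varphi(u)=\sum_{i=s}^{2s-1}\binom{2s-1}{i}u^i(1-u)^{2s-1-i}=\sum_{l=s}^{2s-1}c_lu^l .$$

It satisfies $\varphi(u)+\varphi(1-u)=1$ and $\sum_l|c_l|\le3^{2s-1}$.

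Fix $S\in\mathcal T$ of size $L$. For $T\subseteq S$, put $\omega_T=c_{|T|}/\binom L{|T|}$, with $c_l=0$ outside $s\le l<2s$. Write $u^T=\prod_{j\in T}u_j$ and $\Phi(u)=\sum_T\omega_Tu^T$. A symmetric multiaffine polynomial is determined by its values on the diagonal, where $\Phi$ equals $\varphi$. Hence $\Phi(u)+\Phi(\mathbf 1-u)=1$. Substituting $u_j=a_j/(a_j+b_j)$ and clearing denominators gives the polynomial identity

$$\prod_{j\in S}(a_j+b_j)=\sum_{T\subseteq S}\omega_T\,(a^T+b^T)\prod_{j\in S\setminus T}(a_j+b_j).$$

Apply it to $F$ with $a_j=\partial_{y_j}$ and $b_j=\partial_{x_j}$, and set $y=x$. The operator $a_j+b_j$ differentiates along the diagonal, so

$$\partial_Sf=\sum_{T\subseteq S}\omega_T\,\partial_{S\setminus T}G_T.\tag{5}$$

For $T\subseteq\operatorname{supp}k$, let $e_k^T$ be $e_k$ with cosines replaced by sines in the coordinates in $T$. For fixed $T$, these functions are orthonormal. Suppose that $S\subseteq\operatorname{supp}k$. Pair (5) with $e_k^S$ and integrate by parts. The sines eliminate all boundary terms, leaving

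$$\hat f(k)=\sum_{T\subseteq S}\omega_T\,\frac{\langle G_T,e_k^T\rangle}{\prod_{j\in T}(-\pi k_j)} .$$

Cauchy–Schwarz at each size $l$ gives

$$|\hat f(k)|\le\sum_l|c_l|\,\pi^{-l}\binom Ll^{-1/2}y_l(k),\qquad y_l(k)^2=\sum_{\substack{T\in\mathcal T,\ |T|=l\\T\subseteq\operatorname{supp}k}}\langle G_T,e_k^T\rangle^2 .$$

The right side no longer depends on $S$. By Bessel's inequality and (4), $\sum_ky_l(k)^2\le4M^l$. Moreover, $\binom Ll\ge(L/l)^l\ge(50M)^l$. By the triangle inequality in $\ell^2$, the square root of the weight is at most

$$2\sum_{l\ge s}|c_l|\,(\pi\sqrt{50})^{-l}\le2\cdot3^{2s-1}\cdot22^{-s}\le2^{-s}.\qquad∎$$

Note that $\partial_jf=G_{\{j\}}$. For the remaining two classes, Theorem 1(a) will therefore follow from (4) with $l=1$.

## APPENDIX C: FRUSTRATION-FREE FAMILIES

Let $\mathcal T$ contain all admissible sets. Differentiating $A_a(y)\,\Pi(P(y),P(x))=0$ in the coordinates of $T\in\mathcal T$ gives

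$$A_a\Omega_T=-\sum_{j\in T}(\partial_jA_a)\,\Omega_{T\setminus\{j\}} .$$

For $l\ge1$, put $X=\sum_{|T|=l}\beta_T\Omega_T$ and $X_j=\sum_{T\ni j}\beta_T\Omega_{T\setminus\{j\}}$. Differentiating $P\,\Pi(P(y),P)=P$ shows that $PX=0$. Since $H\ge\gamma Q$,

$$\gamma\|X\|_2^2\le\sum_a\|A_aX\|_2^2=\sum_a\Big\|\sum_j(\partial_jA_a)X_j\Big\|_2^2\le q^2\lambda^2\sum_j\|X_j\|_2^2 .$$

Each coefficient $\beta_T$ occurs in $l$ of the $X_j$. Induction from $\|\Omega_\emptyset\|_2=1$ yields

$$\|X\|_2^2\le l!\,(q^2\lambda^2/\gamma)^l\sum_T|\beta_T|^2 .$$

Thus (3) holds with $M=\mathcal O(s)$. Lemma 1 and greedy selection prove Theorem 1(b). ∎

## APPENDIX D: LATTICE FAMILIES

Fix $x$ and write $H,P,E$ for the values at $x$. Let $V_j=\partial_jH(x)$ and $H_z=H+\sum_jz_jV_j$ for $z\in\mathbb C^n$. Choose a constant $r>0$ such that $\|z\|_1\le r$ implies $\|H_z-H\|\le\gamma/20$.

On this domain, let $P_z$ be the Riesz projector of $H_z$ for the circle of radius $\gamma/2$ around $E$. It is holomorphic in $z$. The circle has distance at least $2\gamma/5$ from the spectrum of $H$, so the Neumann series gives $\|P_z-P\|\le1/4$. Hence $\Omega(z)=\Pi(P_z,P)$ obeys $\|\Omega(z)-P\|\le1/3$. For admissible $T$, the chain rule gives $\Omega_T=\partial_T\Omega(0)$.

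On the range of $P$, define the holomorphic functions

$$Z(w,z)=\Omega(\bar w)^\dagger\Omega(z)=1+(\Omega(\bar w)-P)^\dagger(\Omega(z)-P),\qquad\Gamma=\log Z .$$

Then $\|Z-1\|\le1/9$, $\|\Gamma\|\le1/8$, and $\Gamma(w,0)=\Gamma(0,z)=0$. The derivatives of $Z$ give the Gram matrix of the $\Omega_T$. We control them through those of $\Gamma$.

### 1. Distant perturbations factorize

We use two forms of the Lieb–Robinson bound [16, Sec. 3]. Let $\tau_t$ be the Heisenberg evolution of a lattice Hamiltonian with bounded finite-range terms. There are constants $C,v$ such that, for $X$ and $Y$ supported at distance $D>0$,

$$\|[\tau_t(X),Y]\|\le C\,|\operatorname{supp}X|\,\|X\|\|Y\|\,(e^{v|t|}-1)\,e^{-D}.\tag{6}$$

If two such Hamiltonians have the same terms within distance $D$ of $\operatorname{supp}X$, their evolutions obey

$$\|\tau_t(X)-\tau'_t(X)\|\le C\,|\operatorname{supp}X|\,\|X\|\,e^{v|t|-D}.\tag{7}$$

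The next proof adapts the filtering arguments behind exponential clustering [7] and the locality of local perturbations [1, 6]. Write $z^A$ for $z$ with its entries outside $A$ set to zero.

**Lemma 2.** *Let $A,B$ be sets of parameters at distance $D>0$, with $|A|+|B|\le p$. For real $w,z$ supported on $A\cup B$ with $\|w\|_1,\|z\|_1\le r$,*

$$\|\Gamma(w,z)-\Gamma(w^A,z^A)-\Gamma(w^B,z^B)\|\le Cp\,e^{-cD}.$$

*Proof.* Write $\approx$ for equality up to $Cpe^{-cD}$ in operator norm. Since $\Gamma$ is bounded, we may assume that this error is small and that $D$ is large. Factors polynomial in $D$ are absorbed by adjusting the constants. Let $\tilde A,\tilde B$ be the sets of sites within distance $D/3$ of $A,B$. Each has at most $CpD^d$ sites.

*Filters.* For a bounded interval $J$, let $\chi_J$ be its indicator convolved with a Gaussian density of variance $1/D$. Then

$$\chi_J(\omega)=\int\kappa_J(t)e^{i\omega t}dt,\qquad|\kappa_J(t)|\le\min(|J|,1/|t|)\,e^{-t^2/(2D)}.$$

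At distance at least $\gamma/4$ from the endpoints of $J$, both $\chi_J-\mathbf 1_J$ and $\chi_J'$ are $\mathcal O(e^{-cD})$. Define

$$\mathcal L_J(H',X,H'')=\int\kappa_J(t)\,e^{itH'}Xe^{-itH''}dt .$$

Let $H',H''$ be Hermitian and within $\gamma/20$ of $H$, with low-energy projectors $P',P''$. Their low spectra lie in $I=[E-3\gamma/20,\,E+\gamma/20]$. For $e\in I$, the spectrum of $H'-e$ lies in $[-\gamma/5,\gamma/5]\cup[9\gamma/10,\infty)$. With $e_0=\min I$, evaluation on eigenvectors of $H''$ gives

$$\mathcal L_J(H',X,H'')P''=\chi_J(H'-e_0)XP''-\int_I\chi_J'(H'-e)\,X\,\mathbf 1(H''>e)\,P''\,de.\tag{8}$$

*Clustering.* Write $\langle X\rangle=PXP$, an operator on the range of $P$. Let $X,Y$ have norm at most $1$ and be supported in $\tilde A,\tilde B$. Take $J=[\gamma/2,\,2\|H\|+2\gamma]$ and $X^+=\mathcal L_J(H,X,H)$. Equation (8) gives $X^+P\approx QXP$. Applied to $(X^+)^\dagger=\mathcal L_{-J}(H,X^\dagger,H)$, it gives $PX^+\approx0$.

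We also have $[Y,X^+]\approx0$, by (6) for $|t|\le D/(8v)$ and the Gaussian decay of $\kappa_J$ for larger $|t|$. Therefore $PYQXP\approx P[Y,X^+]P\approx0$. Exchanging the roles of $X$ and $Y$, we conclude that

$$\langle X\rangle\langle Y\rangle\approx\langle XY\rangle\approx\langle Y\rangle\langle X\rangle.\tag{9}$$

*Local preparation.* Now take $J=[-\gamma/2,\gamma/2]$. Equation (8) gives $\mathcal L_J(H',1,H'')P''\approx P'P''$.

Let $V^A=\sum_{j\in A}z_jV_j$, and let $H_{\tilde A}$ be the sum of the terms of $H$ supported in $\tilde A$. The operator

$$L_A=\mathcal L_J(H_{\tilde A}+V^A,\,1,\,H_{\tilde A})$$

is supported in $\tilde A$ and has norm $\mathcal O(\sqrt D)$. Define $L_B$ in the same way.

The unitary $u(t)=e^{it(H''+V^A)}e^{-itH''}$ solves $u'=iu\,e^{itH''}V^Ae^{-itH''}$. For $H''\in\{H,H_{z^B}\}$, Eq. (7) shows that replacing $H''$ by $H_{\tilde A}$ changes $u(t)$ by $\mathcal O(e^{-cD})$ when $|t|\le D/(8v)$. Larger times are suppressed by $\kappa_J$. Thus $L_A\approx\mathcal L_J(H''+V^A,1,H'')$ for both choices of $H''$, and similarly for $L_B$. It follows that

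$$L_AP\approx P_{z^A}P,\qquad L_BP\approx P_{z^B}P,\qquad L_AL_BP\approx P_zP_{z^B}P.\tag{10}$$

For each right side $Y$ in (10), $\|\langle Y\rangle-1\|\le1/2$. The operator $Y\langle Y\rangle^{-1}$ is a projector with the same range and kernel as the corresponding $\Omega$, so the two are equal. Hence

$$\Omega(z^A)\approx L_AP\langle L_A\rangle^{-1},\qquad\Omega(z)\approx L_AL_BP\langle L_AL_B\rangle^{-1},$$

and likewise for $B$. All these inverses have norm $\mathcal O(1)$.

*Factorization.* Let $K_A,K_B$ be the analogous operators for $w$. Then

$$Z(w,z)\approx\langle K_A^\dagger K_B^\dagger\rangle^{-1}\,\langle K_A^\dagger L_A\,K_B^\dagger L_B\rangle\,\langle L_AL_B\rangle^{-1}.$$

By (9), each bracket splits into an $A$ factor and a $B$ factor, and factors of different types approximately commute. So $Z(w,z)\approx Z^AZ^B\approx Z^BZ^A$, where $Z^A=Z(w^A,z^A)$ and $Z^B=Z(w^B,z^B)$.

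The power series for the logarithm now gives $[\log Z^A,\log Z^B]\approx0$. Therefore $\exp(\log Z^A+\log Z^B)\approx Z(w,z)$. Both sides are within $1/3$ of the identity, where the logarithm is Lipschitz. Taking logarithms proves the lemma. ∎

### 2. Decay of the Taylor coefficients

For nonempty sets $U,T$ of parameters, let $\Gamma_{U,T}=\partial_{w,U}\,\partial_{z,T}\,\Gamma(0,0)$.

**Lemma 3.** *Let $p=|U|+|T|$, and let $\Delta$ be the diameter of $U\cup T$. Then $\|\Gamma_{U,T}\|\le(Cp)^pe^{-c\Delta/p}$.*

*Proof.* For $\Delta=0$, this is Cauchy's estimate. Otherwise, the graph joining members of $U\cup T$ at distance less than $\Delta/p$ is disconnected. We can thus split $U\cup T$ into nonempty sets $A,B$ at distance $D\ge\Delta/p$.

For $\eta\in\{\pm1\}^p$, set the $p$ variables $(w_j)_{j\in U},(z_j)_{j\in T}$ equal to $\zeta\eta r/p$, and set all others to zero. Let $\vartheta_\eta(\zeta)$ be the difference bounded in Lemma 2. It is holomorphic and bounded by $1$ on the unit disc. On the real diameter, it is bounded by $\delta=\min(1,Cpe^{-cD})$.

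The map $\xi=\log\frac{1+\zeta}{1-\zeta}$ sends the disc to the strip $|\operatorname{Im}\xi|<\pi/2$. It sends $|\zeta|\le1/2$ into $|\operatorname{Im}\xi|\le\pi/3$. The three-lines theorem on each half of the strip gives $\|\vartheta_\eta(\zeta)\|\le\delta^{1/3}$ for $|\zeta|\le1/2$. The coefficient of $\zeta^p$ therefore has norm at most $2^p\delta^{1/3}$.

Multiply this coefficient by $\prod_i\eta_i$ and average over $\eta$. Only the monomial containing each of the $p$ variables once survives. The two subtracted terms each omit a variable, so the average equals $(r/p)^p\,\Gamma_{U,T}$. The claim follows. ∎

### 3. Proof of Theorem 1(c)

Let $\mathcal T$ be a collection of admissible sets that is closed under subsets. Let $\mathsf G^{ab}$ be the matrix with entries $\|\Gamma_{U,T}\|$, indexed by $U,T\in\mathcal T$ of sizes $a,b\ge1$. Put $p=a+b$.

For a fixed $j_0\in U$, we have $\Delta\ge p^{-1}\sum_{j\in T}\operatorname{dist}(j,j_0)$. Polynomial growth of balls gives

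$$\sum_Te^{-c\Delta/(2p)}\le\Big(\sum_je^{-c\operatorname{dist}(j,j_0)/(2p^2)}\Big)^b\le(Cp^{2d})^p .$$

The same bound holds for column sums. Lemma 3 and the Schur test imply

$$\|\mathsf G^{ab}\|\le(Cp)^{(2d+1)p}.\tag{11}$$

This uses only half of the exponential decay in Lemma 3. Suppose that every set in $\mathcal T$ is *$R$-separated*, meaning that its members have mutual distances at least $R$. Then $\Delta\ge R$ whenever $(a,b)\ne(1,1)$, and for these pairs (11) improves by a factor $e^{-cR/(2p)}$.

Now let $U,T\in\mathcal T$ have size $l$. Differentiating $Z=\sum_m\Gamma^m/m!$ gives

$$\Omega_U^\dagger\Omega_T=\sum_{m=1}^l\frac1{m!}\sum\Gamma_{U_1,T_1}\cdots\Gamma_{U_m,T_m}.$$

The inner sum runs over ordered partitions of $U$ and of $T$ into $m$ nonempty parts. Empty parts do not contribute, because $\Gamma(w,0)=\Gamma(0,z)=0$.

Take normalized traces and bound each product by the product of the norms. Then fix the part sizes $a_1,\dots,a_m$ and $b_1,\dots,b_m$. The sum against $|\beta_U||\beta_T|$ is a bilinear form of the matrix $\bigotimes_i\mathsf G^{a_ib_i}$. Its left vector has entry $|\beta_U|$ at each ordered partition of $U$ with the given sizes, and zero at all other tuples. Its right vector is defined in the same way. Each vector has squared norm at most $l!\sum_T|\beta_T|^2$. For $\sum_T|\beta_T|^2=1$, we obtain

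$$\Big\|\sum_{|T|=l}\beta_T\Omega_T\Big\|_2^2\le\sum_{m=1}^l\frac{l!}{m!}\sum_{(a_i),(b_i)}\ \prod_{i=1}^m\|\mathsf G^{a_ib_i}\|\le\|\mathsf G^{11}\|^l+(Cl)^{(4d+3)l}.\tag{12}$$

The first term on the right comes from $m=l$. For the remaining terms we used (11), $\sum_i(a_i+b_i)=2l$ and $l!\le l^l$, and that there are at most $4^l$ choices of part sizes.

First, let $\mathcal T$ contain all admissible sets. Equation (12) gives (3) with $M=\mathcal O(s^{4d+3})$. Lemma 1 and greedy selection prove the first assertion of Theorem 1(c).

Second, let $\mathcal T$ contain all $R$-separated sets, where $R=C_1s^3$. These sets are admissible when the constant $C_1$ is large. Every term of (12) with $m<l$ has a factor with $(a_i,b_i)\ne(1,1)$. The second summand in (12) therefore improves to

$$(Cl)^{(4d+3)l}\,e^{-cR/(4l)} .$$

For large enough $C_1$, this is at most $1$ for all $l<2s$. Hence (3) holds with $M=\|\mathsf G^{11}\|+1=\mathcal O(1)$, uniformly in $x$ and $s$. Lemma 1 applies with $L=\mathcal O(s)$ and proves the second assertion. ∎

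---

[1] S. Bachmann, S. Michalakis, B. Nachtergaele, and R. Sims. Automorphic equivalence within gapped phases of quantum lattice systems. *Commun. Math. Phys.*, 309:835–871, 2012.

[2] C. Bloch. Sur la théorie des perturbations des états liés. *Nucl. Phys.*, 6:329–347, 1958.

[3] L. Campos Venuti and P. Zanardi. Quantum critical scaling of the geometric tensors. *Phys. Rev. Lett.*, 99:095701, 2007.

[4] S. Chen, J. de Dios Pont, J.-T. Hsieh, H.-Y. Huang, J. Lange, and J. Li. Predicting quantum channels over general product distributions. *arXiv:2409.03684*, 2024.

[5] K. Chinzei, Q. H. Tran, N. Matsumoto, Y. Endo, and H. Oshima. Provably scalable learning from quantum many-body data via locality. *arXiv:2509.13705*, 2025.

[6] W. De Roeck and M. Schütz. Local perturbations perturb—exponentially—locally. *J. Math. Phys.*, 56:061901, 2015.

[7] M. B. Hastings and T. Koma. Spectral gap and exponential decay of correlations. *Commun. Math. Phys.*, 265:781–804, 2006.

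[8] H.-Y. Huang, S. Chen, and J. Preskill. Learning to predict arbitrary quantum processes. *PRX Quantum*, 4:040337, 2023.

[9] H.-Y. Huang, R. Kueng, M. Broughton, M. Mohseni, R. Babbush, S. Boixo, H. Neven, J. R. McClean, and J. Preskill. Fundamental aspects of solving quantum problems with machine learning. Extended abstract.

[10] H.-Y. Huang, R. Kueng, and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. *Phys. Rev. Lett.*, 126:190505, 2021.

[11] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, and J. Preskill. Provably efficient machine learning for quantum many-body problems. *Science*, 377:eabk3333, 2022.

[12] T. Kuwahara, I. Arad, L. Amico, and V. Vedral. Local reversibility and entanglement structure of many-body ground states. *Quantum Sci. Technol.*, 2:015005, 2017.

[13] L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng, and J. Preskill. Improved machine learning algorithm for predicting ground state properties. *Nat. Commun.*, 15:895, 2024.

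[14] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 40:607–620, 1993.

[15] R. Molteni, C. Gyurik, and V. Dunjko. Exponential quantum advantages in learning quantum observables from classical data. *arXiv:2405.02027*, 2024.

[16] B. Nachtergaele, R. Sims, and A. Young. Quasi-locality bounds for quantum lattice systems. I. *J. Math. Phys.*, 60:061101, 2019.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] E. Onorati, C. Rouzé, D. Stilck França, and J. D. Watson. Efficient learning of ground & thermal states within phases of matter. *arXiv:2301.12946*, 2023.

[19] Š. Šmíd and R. Bondesan. Efficient learning of long-range and equivariant quantum systems. *arXiv:2312.17019*.

[20] M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi, and A. Gheorghiu. Predicting ground state properties: Constant sample complexity and deep learning algorithms. *arXiv:2405.18489*, 2024.
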